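# A quadratic sampling threshold for the Nyström extension of graph Laplacians without self-loops on random flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based classification algorithms often replace the graph Laplacian by a Nyström extension built from $K$ sampled vertices. Budd, Van Gennip, and Latz (2021) observed that on a graph without self-loops the sampled block is indefinite, and gave a QR method which accepts such a block. We study how large $K$ must be for that method to be accurate. Take $N\ge 2K$ independent uniform points on a random flat torus of dimension $\ell\ge2$, with Gaussian weights of bandwidth $\sigma\to0$. Let $n=\sigma^{-\ell}$ and $K=n^{\alpha+o(1)}$. We prove that, with probability tending to one, the threshold is $\alpha=2$. For $1<\alpha<2$, either a computed degree is non-positive or the computed Laplacian has eigenvalues below $-n^c$. For $\alpha>2$, its spectral norm error is $n^{2+o(1)}/K$.

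Next, we consider an arbitrary positive Lipschitz density on a cube. The same failure occurs for $1<\alpha<1+1/(\ell(3\ell+4))$, and the same upper bound holds for $\alpha>2$ if $K$ is randomised within a factor of two. In both models, restoring the diagonal before the extension and removing it afterwards gives, in exact arithmetic, an error smaller than every power of $1/n$ for every $\alpha>1$.

**2020 AMS Classification.** 65F55, 60B20, 05C50, 62H30, 11H06.

## 1 Introduction

In this paper we ask how many vertices the Nyström extension must sample to approximate the Laplacian of a similarity graph without self-loops. This is the compression step in the algorithm of Budd, Van Gennip, and Latz [7], which classifies data by a semi-discrete implicit Euler (SDIE) scheme for the fidelity forced Allen–Cahn equation. They point out that the sampled block has zero trace, and hence negative eigenvalues. They therefore avoid its square root by a QR decomposition, and they measure empirically the randomness that the sampling introduces.

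The indefiniteness still matters once the square root is gone. For Gaussian weights of bandwidth $\sigma$ in dimension $\ell$, the weight matrix has about $n=\sigma^{-\ell}$ significant eigenvalues, so one expects slightly more than $n$ samples to suffice. For uniform data on a random flat torus with $\ell\ge2$, and $K=n^{\alpha+o(1)}$ samples, we prove that with high probability:

- for $1<\alpha<2$, the method either breaks down or returns a Laplacian with large negative eigenvalues;
- for $\alpha>2$, it converges, with error $n^{2+o(1)}/K$; and
- for every $\alpha>1$, the same samples give superpolynomial accuracy if the diagonal is restored during the extension.

In this model, then, omitting the diagonal squares the number of samples required.

The heuristic is as follows. The sampled block is $G-I$, with $G$ a positive definite Gram matrix. About $n$ eigenvalues of $G$ have order one, so the nearest should be at distance about $1/n$ from $1$. An eigenvalue at distance $\gamma$ causes a relative error of about $n/(K\gamma)$. The main difficulty is to exclude a gap around $1$ when $K\ll n^2$. In that range the sampling noise moves eigenvalues by much more than their spacing, so they cannot be followed perturbatively.

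### 1.1 Contributions of this work

We have:

- Located the sampling threshold on random flat tori, and found the exponent of the error above it (Theorem 2.2).
- Proved, for all positive Lipschitz densities on a cube, failure in a smaller range of exponents and convergence for $\alpha>2$ with randomised $K$ (Theorem 2.3).
- Shown that restoring the diagonal lowers the threshold to $\alpha=1$ in both models (Theorem 2.4), and drawn consequences for the SDIE scheme (Corollary 2.5).
- Bounded the error in the weights and degrees in terms of the spectrum of the sampled block (Propositions 3.3, 3.4, and 3.6).
- Given a criterion excluding gaps in that spectrum at scales finer than the eigenvalue shifts caused by sampling (Proposition 4.2).

### 1.2 Background

The Nyström extension was brought to spectral segmentation in [11], and to graph Allen–Cahn and Merriman–Bence–Osher methods in [5, 13]. For positive semi-definite matrices there is an extensive error theory, e.g. [3, 12]. It does not cover a non-zero matrix with zero diagonal. Normalisation is a further obstacle, since the approximate degrees need not be positive [1, 21].

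For indefinite matrices, small eigenvalues of the sampled block are a recognised source of instability [9, 14]. Remedies include careful selection of the samples [9], truncating the block [14], shifting it [16], and using a different core matrix [10]. Our subject is the unmodified method, for which we know of no earlier sampling threshold. Theorem 2.4 is an application of standard kernel interpolation estimates [22], and is included for comparison.

Section 4 treats $G$ like a weakly disordered Schrödinger operator. Deriving a self-consistent equation from concentration of resolvent entries is classical in random matrix theory. Closest to our use of it are [4], on inhomogeneous random matrices, and [6], where $L^p$ bounds provide the concentration for the Anderson model. Our $L^4$ estimate uses the counting idea of Zygmund [23].

### 1.3 Groundwork

Let $V=\{1,\dots,N\}$ carry feature vectors $z_i$, and let $\Omega$ be a similarity function with $\Omega(x,x)=1$. As in [7], set $\omega_{ij}=\Omega(z_i,z_j)$ for $i\ne j$ and $\omega_{ii}=0$, and let

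$$d=\omega\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad \Delta=I-D^{-1}\omega,\qquad \Delta_s=I-D^{-1/2}\omega D^{-1/2}.$$

Let $X\subset V$ be a uniformly random set of size $K$, and let $Y=V\setminus X$. The *Nyström extension* is

$$\hat\omega=\omega_{VX}\,\omega_{XX}^{-1}\,\omega_{XV},\qquad \hat d=\hat\omega\mathbf 1 .$$

The method *breaks down* if some $\hat d_i\le0$. Otherwise we form $\hat D,\hat\Delta,\hat\Delta_s$ from $\hat\omega$ as above. In exact arithmetic, [7, Algorithm 1] diagonalises $\hat\Delta_s$ on a $K$-dimensional subspace, on whose orthogonal complement $\hat\Delta_s$ is the identity.

With $\omega^+=\omega+I$, the *restored extension* is

$$\check\omega=\omega^+_{VX}(\omega^+_{XX})^{-1}\omega^+_{XV}-I,$$

and we form $\check d,\check\Delta,\check\Delta_s$ from it likewise.

**Data models.** Fix $\ell\ge2$. The $z_i$ are independent, with law $\nu$ on a space $\mathcal M$.

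- **Model T.** $\Gamma\subset\mathbb R^\ell$ is a random lattice of covolume one, drawn from the $\mathrm{SL}_\ell(\mathbb R)$-invariant probability measure, and $\Gamma^*$ is its dual. We take $\mathcal M=\mathbb R^\ell/\Gamma^*$, $\nu$ uniform, and $\Omega(x,y)=Z^{-1}\sum_{k\in\Gamma^*}e^{-|x-y+k|^2/\sigma^2}$, where $Z$ makes $\Omega(x,x)=1$.
- **Model C.** $\mathcal M=[0,1]^\ell$, $\nu$ has a fixed positive Lipschitz density, and $\Omega(x,y)=e^{-|x-y|^2/\sigma^2}$.

By exchangeability we may take $X=\{1,\dots,K\}$. The block $\omega^+_{XX}$ is almost surely positive definite. The block $\omega_{XX}$ is almost surely invertible, since its determinant is analytic in the features and is non-zero when they all coincide.

**Asymptotics.** Throughout, $\sigma\to0$ and

$$n=\sigma^{-\ell},\qquad K=n^{\alpha+o(1)}\ \text{ with }\alpha>1\text{ fixed},\qquad N\ge2K,\qquad \kappa=K/n,\qquad \bar d=N/n.$$

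*With high probability* (w.h.p.) means with probability tending to one, over the lattice as well as the data. By tightness we may assume that $\Gamma$ lies in a fixed compact set of lattices. Multiplicative constants may depend on this set, but exponents of $n$ do not.

We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and $a\asymp b$ for equality up to constant factors. The symbol $n^{-\infty}$ denotes a quantity that is $O(n^{-A})$ for every $A$. Norms of operators are spectral norms unless stated otherwise, and $\preceq$ is the order of quadratic forms.

**Cited results.** We use three standard results.

*Efron–Stein inequality* [8, Theorem 3.1]. If $\varphi$ is a function of independent variables and $\varphi_j$ does not depend on the $j$th, then $\operatorname{Var}\varphi\le\sum_j\mathbb E|\varphi-\varphi_j|^2$.

*Matrix Bernstein inequality* [20]. If $U_j$ are independent centred Hermitian $m\times m$ matrices with $\|U_j\|\le R$ and $\|\sum_j\mathbb EU_j^2\|\le v$, then
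$$\mathbb P\Big(\Big\|\sum_jU_j\Big\|\ge t\Big)\le2m\exp\big(-t^2/(2v+2Rt/3)\big).$$

*Random lattices.* For Borel $\varphi\ge0$, Siegel's formula [19] states that $\mathbb E\sum_{\xi\in\Gamma\setminus\{0\}}\varphi(\xi)=\int\varphi$. The number $P(E)$ of primitive vectors of $\Gamma$ in a bounded Borel set $E$ has mean $|E|/\zeta(\ell)$ and variance at most $C_\ell|E|$. See [17] for $\ell\ge3$, and [15] and [2, Section 4] for $\ell=2$.

By Chebyshev's inequality, the last result gives

$$\mathbb P(\Gamma\cap E=\emptyset)\le C/|E|. \tag{1.1}$$

If $E\subset B(0,n)\setminus\{0\}$ and $|E|\le v$, then on our compact set of lattices $\#(\Gamma\cap E)=\sum_{j\le Cn}P(E/j)$. This sum has mean at most $v$ and standard deviation at most $C\sqrt v\log n$. Hence

$$\mathbb P\big(\#(\Gamma\cap E)>2v\big)\lesssim1/v. \tag{1.2}$$

### 1.4 Paper outline

Section 2 states the main results. Section 3 reduces them to statements about the spectrum of the sampled block. Section 4 analyses that spectrum on tori, and Section 5 treats general densities. Section 6 concerns the restored extension and the SDIE scheme.

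## 2 The sampling threshold for graphs without self-loops

The eigenvalues of the true Laplacian lie in $[0,2]$.

**Definition 2.1.** The Nyström extension *fails* if there is $c>0$ such that, for every fixed $k\in\mathbb N$, w.h.p. both of the following hold:

i. $\|\hat\omega-\omega\|\ge n^c\|\omega\|$.

ii. Either the method breaks down, or $\hat\Delta$ and $\hat\Delta_s$ have at least $k$ eigenvalues below $-n^c$.

**Theorem 2.2 (Threshold on random tori).** *Consider Model T.*

(a) *If $1<\alpha<2$, then the Nyström extension fails.*

(b) *If $\alpha>2$, then for every $\epsilon>0$, w.h.p. the method does not break down and*
$$n^{2-\alpha-\epsilon}\le\|\hat\Delta_s-\Delta_s\|\le n^{2-\alpha+\epsilon}.$$

**Note.** The degrees are of order $\bar d$. If $\bar d\le N^{1/2-\epsilon}$, then (a) covers every sample size with $\alpha>1$, up to half of the vertices.

**Theorem 2.3 (General densities).** *Consider Model C.*

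(a) *If $1<\alpha<1+\frac1{\ell(3\ell+4)}$, then the Nyström extension fails.*

(b) *Let $\alpha>2$, $K_0=n^{\alpha+o(1)}$, and $N\ge4K_0$. Draw $K$ uniformly from $\{K_0,\dots,2K_0\}$, independently of the data. Then for every $\epsilon>0$, w.h.p. the method does not break down and $\|\hat\Delta_s-\Delta_s\|\le n^{2-\alpha+\epsilon}$.*

**Theorem 2.4 (Restoring the diagonal).** *In either model and for every $\alpha>1$, w.h.p. $\check d>0$ and*
$$\max_{i,j}|\check\omega_{ij}-\omega_{ij}|+\|\check\Delta_s-\Delta_s\|+\|\check\Delta-\Delta\|_{\infty\to\infty}=n^{-\infty}.$$

We recall the SDIE scheme from [7]. Given $M=\operatorname{diag}(\mu)\succeq0$ and $\tilde f\in[0,1]^V$, let $\mathcal S_\tau$ be the time-$\tau$ solution map of $\dot v=-\Delta v-M(v-\tilde f)$. For $\lambda\in[0,1)$, the iterate $u_{m+1}$ is obtained by clipping $\frac12+(\mathcal S_\tau u_m-\frac12)/(1-\lambda)$ to $[0,1]$ at each vertex.

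**Corollary 2.5.**

(a) *In the settings of Theorems 2.2(a) and 2.3(a), w.h.p. either the method breaks down, or for all $\tau>0$ the computed diffusion operator $e^{-\tau(\hat\Delta+M)}$ has spectral radius at least $\exp(\tau(n^c-\|\mu\|_\infty))$.*

(b) *In the setting of Theorem 2.4, fix $\lambda\in[0,1)$ and $A>0$. Then w.h.p., uniformly in $\tau\le n^A$, $\mu$, $\tilde f$, and $u_0\in[0,1]^V$, replacing $\Delta$ by $\check\Delta$ changes the first $A\log n$ SDIE iterates by $n^{-\infty}$ at every vertex.*

## 3 From the spectrum of the sampled block to the error

This section applies to both models.

### 3.1 A formula for the error

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Omega$, taken on all of $\mathbb R^\ell$ in Model C, and let $\phi(x)=\Omega(\cdot,x)$. For $J\subset V$ put $\Phi_Jf=(f(z_j))_{j\in J}$ and $S_J=\Phi_J^*\Phi_J$. Write

$$S=S_X,\qquad G=\Phi_X\Phi_X^*=\omega_{XX}+I.$$

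The operators $S$ and $G$ have the same non-zero eigenvalues.

**Lemma 3.1.** *The matrices $\hat\omega$ and $\omega$ agree outside $Y\times Y$. With $F=\Phi_Y(S-I)^{-1}\Phi_Y^*$,*
$$\hat\omega_{YY}-\omega_{YY}=I+F,\qquad\hat\omega_{YY}\succeq F.$$

*Proof.* The first claim is immediate from the definition of $\hat\omega$. Next,
$$\Phi_X^*(G-I)^{-1}\Phi_X=S(S-I)^{-1}=I+(S-I)^{-1}.$$
Thus $\hat\omega_{YY}=\Phi_Y\Phi_Y^*+F$, whilst $\omega_{YY}=\Phi_Y\Phi_Y^*-I$. ∎

### 3.2 A sampling inequality

Put $r_0=\sigma(\log n)^{-2\ell-3}$. Call a probability measure $\rho$ on $\mathcal M$ *even* if $\rho(B(x,r))\asymp r^\ell$ for all $x\in\mathcal M$ and $r_0\le r\le1$, with suitable fixed constants. The measure $\nu$ is even.

The empirical measure of at least $n^{1+\epsilon}$ samples from $\nu$ is even with probability $1-n^{-\infty}$. To see this, partition $\mathcal M$ into cells of diameter at most $r_0/2$ and volume $\asymp r_0^\ell$, and apply Chernoff's bound to each cell.

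From now on we work on the event that the empirical measures of $X$ and $Y$ are even. For even $\rho$ we have $\int\Omega(x,y)\,d\rho(y)\asymp1/n$ uniformly in $x$. Hence $d_i\asymp\bar d$ and $\|\omega\|\asymp\bar d$.

Let $\Sigma_\rho=\int\phi\otimes\phi\,d\rho$, so that $\langle f,\Sigma_\rho f\rangle=\int f^2d\rho$.

**Lemma 3.2.** *For every $f\in\mathcal H$ and every cube $Q\subset\mathcal M$ of side $\sigma$,*
$$\sigma\max_Q|\nabla f|\le C(\log n)^2\big(\max_Q|f|+n^{-\infty}\|f\|\big). \tag{3.1}$$
*Moreover, there is $1\le L\lesssim1$ such that, for all even $\rho,\rho'$ and all $x\in\mathcal M$,*
$$\phi(x)\otimes\phi(x)\preceq Ln\Sigma_\rho+n^{-\infty}I, \tag{3.2}$$
$$\Sigma_{\rho'}\preceq L\Sigma_\rho+n^{-\infty}I. \tag{3.3}$$

*Proof.* In both models $\Omega(x,y)=\int e^{2\pi i\xi\cdot(x-y)}dm(\xi)$ for a measure $m$ with $\int e^{\pi^2\sigma^2|\xi|^2/2}dm\le C$. Since $t^j\le j!\,e^t$, each $j$th derivative of $f$ along unit directions is bounded by
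$$\|f\|\Big(\int(2\pi|\xi|)^{2j}dm\Big)^{1/2}\le C(3/\sigma)^j\sqrt{j!}\,\|f\|.$$
Take $j=\lceil\log n\rceil$, and let $P$ be the Taylor polynomial of degree $j-1$ at the centre of $Q$. On $Q$,
$$|f-P|+\sigma|\nabla(f-P)|\le C^j(j!)^{-1/2}\|f\|=n^{-\infty}\|f\|.$$
Markov's inequality for polynomials gives $\sigma\max_Q|\nabla P|\le Cj^2\max_Q|P|$, and (3.1) follows.

Now let $Q\ni x$. By (3.1), either $\max_Q|f|\le n^{-\infty}\|f\|$, or $|f|\ge\frac12\max_Q|f|$ on a subcube of side $c\sigma(\log n)^{-2}$. Such a subcube has $\rho$-measure $\gtrsim1/n$. Therefore
$$f(x)^2\lesssim n\int_{B(x,\sqrt\ell\sigma)}f^2\,d\rho+n^{-\infty}\|f\|^2.$$
This gives (3.2). Integrating against $\rho'$ and using Fubini's theorem gives (3.3). ∎

### 3.3 Small positive eigenvalues cause large errors

**Proposition 3.3.** *Suppose that $\omega_{XX}$ has at least $k$ eigenvalues in $(0,\gamma]$, where $\gamma\le1/4$. Then $F$ has at least $k$ eigenvalues that are $\gtrsim\bar d/(\kappa\gamma)$.*

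*Proof.* By (3.3), $S\preceq\frac{LK}{|Y|}S_Y+\frac12I$. With $t=2\gamma LK/|Y|$, this gives
$$S-I-tS_Y\preceq(1-2\gamma)S-(1-\gamma)I.$$
Let $n_+$ denote the number of positive eigenvalues. Since $(1-\gamma)/(1-2\gamma)>1+\gamma$,
$$n_+(S-I-tS_Y)\le n_+(S-I)-k.$$
Restrict to the span of the $\phi(z_i)$, and compute the inertia of
$$\begin{pmatrix}S-I&\Phi_Y^*\\ \Phi_Y&t^{-1}I\end{pmatrix}$$
from each of its two Schur complements. This gives
$$n_+(S-I)+n_+(t^{-1}I-F)=|Y|+n_+(S-I-tS_Y).$$
So at least $k$ eigenvalues of $F$ are at least $1/t$. Finally, $1/t\gtrsim N/(K\gamma)=\bar d/(\kappa\gamma)$. ∎

Normalisation could conceivably hide a large eigenvalue of $\hat\omega$, if the computed degrees were equally large. The next result excludes this.

**Proposition 3.4.** *If $\hat d_i>0$ for all $i$, then $\max_i\hat d_i\lesssim\bar d$.*

*Proof.* Let $y=\omega_{XX}^{-1}d_X$ and $f=\sum_{j\in X}y_j\phi(z_j)$. For $i\in Y$ we have $\hat d_i=f(z_i)$. For $j\in X$ we have $\hat d_j=d_j$ and $f(z_j)=d_j+y_j$.

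Let $m=\max_{\mathcal M}|f|$. We may assume that $m\ge\max_jd_j$. Then $\|f\|\le\sum_j|y_j|\le2Km$, so (3.1) gives $|\nabla f|\le Cm(\log n)^2/\sigma$ on $\mathcal M$. Every point of $\mathcal M$ is within $r_0$ of some $z_i$ with $i\in Y$, where $f$ is positive. Hence
$$f\ge-Cm(\log n)^{-2\ell-1}\quad\text{on }\mathcal M.$$
In particular $m=f(x^*)$ for some $x^*$, and $f\ge m/2$ on $B(x^*,c\sigma(\log n)^{-2})$. By the evenness of $X$,
$$m=\sum_{j\in X}\Omega(x^*,z_j)\big(f(z_j)-d_j\big)\ge\kappa\Big(cm(\log n)^{-2\ell}-Cm(\log n)^{-2\ell-1}-C\bar d\Big).$$
As $\kappa$ grows like a positive power of $n$, this forces $m\le C(\log n)^{2\ell}\bar d$. ∎

**Corollary 3.5.** *Suppose there is $c>0$ such that, for every deterministic choice of $g=g(\sigma)\in[1,2]$,*
$$\operatorname{dist}(g,\operatorname{spec}G)\le n^{-c}/\kappa\quad\text{w.h.p.} \tag{3.4}$$
*Then the Nyström extension fails.*

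*Proof.* Put $\gamma=n^{-c}/\kappa$, and apply (3.4) with $g=1+3j\gamma$ for $j=1,\dots,k$. Then $\omega_{XX}$ has $k$ eigenvalues in $(0,(3k+1)\gamma]$. By Lemma 3.1 and Proposition 3.3, there is a $k$-dimensional space of vectors $v$, supported on $Y$, on which both $v^T(\hat\omega-\omega)v$ and $v^T\hat\omega v$ are $\gtrsim n^c\bar d\|v\|^2$.

If the method does not break down, then $v^T\hat Dv\lesssim\bar d\|v\|^2$ by Proposition 3.4. The Courant–Fischer theorem now gives Definition 2.1 with exponent $c/2$. ∎

### 3.4 A spectral gap gives small errors

**Proposition 3.6.** *The following holds w.h.p. If $0<\gamma\le1$ and $\omega_{XX}$ has no eigenvalue in $(-\gamma,\gamma)$, then*
$$\frac{\|\hat\omega-\omega\|}{\bar d}\lesssim\frac1{\kappa\gamma},\qquad\frac{\|\hat d-d\|_\infty}{\bar d}\lesssim\frac1\kappa+\frac1{\kappa\gamma}\frac n{\sqrt K}.$$

*Proof.* Let $W=I+K\Sigma_\nu$. Lemma 3.2 gives
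$$W\preceq2L(I+S),\qquad S_Y\preceq\frac{LN}KW,\qquad\|W^{-1/2}\phi(x)\|^2\le\frac{Ln}K.$$
Every $g\in\operatorname{spec}S$ satisfies $(g+1)/|g-1|\le3/\gamma$, so the first bound implies $\|W^{1/2}(S-I)^{-1}W^{1/2}\|\lesssim1/\gamma$. The second then gives $\|F\|\lesssim N/(K\gamma)$. By Lemma 3.1, this proves the first claim.

The degrees are exact on $X$. For $i\in Y$, let $f=(S-I)^{-1}\phi(z_i)$. Then
$$\hat d_i-d_i=1+\sum_{j\in Y}f(z_j),\qquad\|f\|\le\|W^{1/2}f\|\lesssim\gamma^{-1}\sqrt{n/K}.$$
The centred vector $u=|Y|^{-1}\sum_Y\phi(z_j)-K^{-1}\sum_X\phi(z_j)$ satisfies $\mathbb E\|W^{-1/2}u\|^2\lesssim n/K^2$. So w.h.p. $\|W^{-1/2}u\|\lesssim\sqrt n/K$, and on this event, for all $i\in Y$,
$$\Big|\sum_Yf(z_j)-\frac{|Y|}K\sum_Xf(z_j)\Big|=|Y|\,|\langle f,u\rangle|\lesssim\frac NK\frac n{\gamma\sqrt K}.$$

There is $h\in\mathcal H$ with $\|h\|^2\le Cn$ and $h=1+n^{-\infty}$ on $\mathcal M$. Indeed, take $h=1$ in Model T and $h=\pi^{-\ell/2}n\int_{[-1,2]^\ell}\phi(y)\,dy$ in Model C. Since $Sf=\phi(z_i)+f$,
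$$\Big|\sum_Xf(z_j)h(z_j)\Big|=|h(z_i)+\langle f,h\rangle|\lesssim1+\frac n{\gamma\sqrt K}.$$
Replacing $h$ by $1$ on the left costs at most $Kn^{-\infty}\|f\|$. The second claim follows. ∎

To pass to Laplacians, suppose that $\vartheta=\|\hat d-d\|_\infty/\bar d\to0$. Then $\hat d_i\asymp\bar d$ and, in norm,
$$\hat\Delta_s-\Delta_s=\hat D^{-1/2}(\omega-\hat\omega)\hat D^{-1/2}+O(\vartheta). \tag{3.5}$$

## 4 The spectrum of the sampled block on a torus

We now work in Model T. In Sections 4.1 and 4.2 the lattice is fixed, and probabilities refer to the samples.

### 4.1 Rescaling in Fourier space

By Poisson summation,
$$\Omega(x,y)=\frac1K\sum_{\xi\in\Gamma}s_\xi e^{2\pi i\xi\cdot(x-y)},\qquad s_\xi=Z^{-1}\pi^{\ell/2}\kappa\,e^{-\pi^2\sigma^2|\xi|^2}.$$
After complexifying, we identify $\phi(x)$ with the square-summable sequence $(\sqrt{s_\xi/K}\,e^{2\pi i\xi\cdot x})_{\xi\in\Gamma}$. Then $\mathbb ES=\operatorname{diag}(s_\xi)$. We write $e_\xi$ for the standard basis vectors.

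Given $g\in[1,2]$ and $n^{-2}\le\eta\le1$, define diagonal operators $p,w,B$ and a number $R$ by
$$p_\xi=|s_\xi-g|+\eta,\qquad w_\xi=\frac{s_\xi}{Kp_\xi},\qquad B_\xi=\frac{s_\xi-g}{p_\xi},\qquad R=\sum_\xi w_\xi.$$
Let $a(x)=p^{-1/2}\phi(x)$ and $a_j=a(z_j)$. Then
$$\|a(x)\|^2=R,\qquad\mathbb E\,a_ja_j^*=w,\qquad K\|w\|\le3/\eta. \tag{4.1}$$
We study the rescaled operator
$$H=p^{-1/2}(S-g)p^{-1/2}=B+U,\qquad U=\sum_{j=1}^K(a_ja_j^*-w).$$
We set $\|H^{-1}\|=\infty$ if $H$ is not invertible.

**Lemma 4.1.** *Suppose that $R\le\eta(\log n)^{-2}$, and let $\gamma=\operatorname{dist}(g,\operatorname{spec}S)$. Then w.h.p. $\|U\|\le1/50$ and*
$$\eta/\gamma\le\|H^{-1}\|\le12+9\eta/\gamma. \tag{4.2}$$

*Proof.* Discarding the frequencies $|\xi|>\sigma^{-2}$ changes $U$ by $n^{-\infty}$ and leaves $O(n^2)$ dimensions. Each summand has norm at most $R$, and the variance parameter is at most $KR\|w\|\le3(\log n)^{-2}$. The matrix Bernstein inequality gives the bound on $U$.

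The first inequality in (4.2) follows from $p\succeq\eta I$. For the second, we may assume that $\gamma>0$. Put $T_0=(S-g)^{-1}$ and $T_\eta=(S-g-i\eta)^{-1}$. The entries of the diagonal operator $B-i\eta p^{-1}$ have modulus at least $1/\sqrt2$, so
$$\|p^{1/2}T_\eta p^{1/2}\|=\|(B-i\eta p^{-1}+U)^{-1}\|\le3.$$
Hence $p^{1/2}T_\eta$ and $T_\eta p^{1/2}$ have norm at most $3\eta^{-1/2}$. The resolvent identity, used twice, gives
$$T_0=T_\eta-i\eta T_\eta^2-\eta^2T_\eta T_0T_\eta.$$
Since $H^{-1}=p^{1/2}T_0p^{1/2}$, the claim follows. ∎

### 4.2 A self-consistent equation which excludes gaps

Define
$$\Lambda=\sup_{\|u\|=1}\int_{\mathcal M}|a(x)^*u|^4\,dx.$$
Taking $u=e_\xi$ shows that $w_\xi^2\le\Lambda$.

**Proposition 4.2.** *Let $\delta=n^{-b}$ with $b>0$ fixed. Suppose that:*

- **(H1)** $R\le\eta(\log n)^{-2}$ *and* $\eta\le\delta^4$;
- **(H2)** $K\Lambda\le\delta^8$;
- **(H3)** *every $t$ with $|t-g|\le4\eta/\delta$ is within $\delta\eta$ of some $s_\xi$.*

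*Then w.h.p. $\operatorname{dist}(g,\operatorname{spec}S)\le10\,\delta^{1/4}\eta$.*

*Proof.* Let
$$T=(H-i\delta)^{-1},\qquad T'=(H-a_1a_1^*-i\delta)^{-1},\qquad\bar T=\mathbb ET,\qquad q=a_1^*T'a_1.$$
Both resolvents have norm at most $1/\delta$, and $T'$ is independent of $z_1$. Also $|q|\le R/\delta\le1/2$. The Sherman–Morrison formula gives
$$T=T'-\frac{T'a_1a_1^*T'}{1+q},\qquad a_1^*T=\frac{a_1^*T'}{1+q}. \tag{4.3}$$

*Step 1: concentration.* Let $u$ be a deterministic unit vector. Integrate first over $z_1$, using (4.3), the Cauchy–Schwarz inequality, and the definition of $\Lambda$. This gives
$$\mathbb E|u^*(T-T')u|^2\le4\Lambda\delta^{-4}. \tag{4.4}$$
By the Efron–Stein inequality and (H2),
$$\operatorname{Var}(u^*Tu)\le4K\Lambda\delta^{-4}\le4\delta^4. \tag{4.5}$$

Translating all samples by $x$ preserves their law and conjugates $H$ by $\operatorname{diag}(e^{2\pi i\xi\cdot x})$. Hence $\bar T$ is diagonal, and
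$$a(x)^*\bar Ta(x)=\sum_\xi w_\xi\bar T_{\xi\xi}=:\bar q$$
is independent of $x$. Here and below the bar denotes averaging, not conjugation. Note that $|\bar q|\le R/\delta$.

Condition on $z_1$, and apply (4.4) and (4.5) to the law of $u^*T'u$ with $u=a_1/\sqrt R$. This gives $\|q-\bar q\|_{L^2}\le4R\delta^2$. Since $R\le\delta^4$, we can therefore write
$$\frac1{1+q}=1-\bar q+r,\qquad\|r\|_{L^2}\le4R\delta^2+2R^2\delta^{-2}\le6R\delta^2. \tag{4.6}$$

*Step 2: the self-consistent equation.* By (4.3) and (4.6),
$$K\,\mathbb E(a_1a_1^*T)_{\xi\xi}=(1-\bar q)Kw_\xi\,\mathbb ET'_{\xi\xi}+K\,\mathbb E\big[r\,(a_1)_\xi\,a_1^*T'e_\xi\big].$$
We have $|(a_1)_\xi|^2=w_\xi$ and $\mathbb E|a_1^*T'e_\xi|^2\le\|w\|\delta^{-2}$. So the last term has modulus at most $6K\|w\|R\delta$, which is at most $18\delta$ by (4.1) and (H1). Also, by (4.4),
$$Kw_\xi\,|\mathbb ET'_{\xi\xi}-\bar T_{\xi\xi}|\le2K\Lambda\delta^{-2}\le2\delta^6.$$
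Thus $\mathbb E(UT)_{\xi\xi}=-\bar qKw_\xi\bar T_{\xi\xi}+O(\delta)$. Taking expectations in $(B-i\delta+U)T=I$, we obtain, uniformly in $\xi$,
$$\Big(\frac{s_\xi(1-\bar q)-g}{p_\xi}-i\delta\Big)\bar T_{\xi\xi}=1+O(\delta). \tag{4.7}$$

*Step 3: a gap contradicts (4.7).* Let $\mathcal E$ be the event that $\|H^{-1}\|\le\delta^{-1/4}$, and suppose that $\mathbb P(\mathcal E)\ge\delta^2$. On $\mathcal E$ we have $\|T\|\le\delta^{-1/4}$, and $\operatorname{Im}T=\delta(H^2+\delta^2)^{-1}$ has norm at most $\delta^{1/2}$. By (4.5),
$$\big|\mathbb E[T_{\xi\xi}\mid\mathcal E]-\bar T_{\xi\xi}\big|\le\big(4\delta^4/\mathbb P(\mathcal E)\big)^{1/2}\le2\delta.$$
Hence, for large $n$ and every $\xi$,
$$|\bar T_{\xi\xi}|\le2\delta^{-1/4},\qquad|\operatorname{Im}\bar T_{\xi\xi}|\le2\delta^{1/2}.$$
In particular $|\operatorname{Im}\bar q|\le2\eta\delta^{1/2}$.

The number $t=g/(1-\operatorname{Re}\bar q)$ satisfies $|t-g|\le4\eta/\delta$. By (H3), choose $\xi$ with $|s_\xi-t|\le\delta\eta$. Then $|s_\xi(1-\bar q)-g|\le C\eta\delta^{1/2}$. Since $p_\xi\ge\eta$, the left side of (4.7) is $O(\delta^{1/4})$, which is a contradiction.

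So $\mathbb P(\mathcal E)<\delta^2$ for large $n$, and the result follows from (4.2). ∎

### 4.3 Checking the hypotheses for a random lattice

Put $s(\xi)=\pi^{\ell/2}\kappa e^{-\pi^2\sigma^2|\xi|^2}$ for $\xi\in\mathbb R^\ell$. Then $s_\xi=s(\xi)/Z$, where $Z=1+n^{-\infty}$. All intervals of values of $s$ used below have length at least $n^{-3}$. The factor $Z$ can therefore be absorbed by doubling or halving them, and we suppress it.

In polar coordinates, for every interval $J\subset[1/2,3]$,
$$|\{\xi:s(\xi)\in J\}|\asymp n|J|(\log n)^{\ell/2-1}. \tag{4.8}$$

**Lemma 4.3.** *For deterministic $g\in[1,2]$ and $\eta\in[n^{-2},1]$, w.h.p. $R\le(\log n)^\ell/\kappa$.*

*Proof.* The term $\xi=0$ contributes at most $2$ to $KR$. By Siegel's formula, the other terms have total expectation at most
$$C\int\frac{s(\xi)}{|s(\xi)-g|+\eta}\,d\xi\le Cn(\log n)^{\ell/2}.$$
For this bound, use (4.8) where $1/2\le s\le3$. The integrand is at most $3$ on the ball where $s>3$, and at most $2s$ where $s<1/2$. Markov's inequality completes the proof. ∎

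**Lemma 4.4.** *Let $1<\alpha<2$, let $g\in[1,2]$ be deterministic, and set*
$$b=\frac{\min(\alpha-1,\,2-\alpha)}{100\ell},\qquad\delta=n^{-b},\qquad\eta=\frac{(\log n)^{\ell+2}}\kappa.$$
*Then (H1), (H2), and (H3) hold w.h.p.*

*Proof.* For large $n$,
$$\kappa\ge\delta^{-99\ell},\qquad n/\kappa\ge\delta^{-99\ell}. \tag{4.9}$$
Together with Lemma 4.3, this gives (H1).

For (H3), divide the range of $t$ into $O(\delta^{-2})$ intervals with lengths between $\delta\eta/2$ and $\delta\eta$. By (1.1) and (4.8), the probability that one of them contains no $s_\xi$ is at most $C\delta^{-3}\kappa/n$. This tends to zero by (4.9).

For (H2), we must bound $\int|f|^4$, where $f(x)=\sum_\xi\sqrt{w_\xi}\,u_\xi e^{-2\pi i\xi\cdot x}$ and $\|u\|=1$. Put
$$\eta_1=\eta\delta^{-9},\qquad\theta=\delta^{40},\qquad\mathcal A=\{\xi\in\mathbb R^\ell:|s(\xi)-g|\le\eta_1\}.$$
By (4.9), $\eta_1\le\theta$. Write $f=f_1+f_2$, where $f_1$ contains the frequencies in the shell $\mathcal A$.

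*Frequencies outside the shell.* Here $Kw_\xi\le3/\eta_1$, so
$$K\int|f_2|^4\le K\|f_2\|_\infty^2\|f_2\|_2^2\le3R/\eta_1\le3\delta^9. \tag{4.10}$$

*Frequencies in the shell.* For $k\in\Gamma$ let $m(k)=\#\{\xi\in\Gamma\cap\mathcal A:k-\xi\in\mathcal A\}$, and let $\mathcal B=\{k\in\Gamma:|k|\le\eta_1/(\theta\sigma)\}$. Write $y_\xi$ for the coefficients of $f_1$, so that $\sum|y_\xi|^2\le\|w\|$. By Parseval's identity,
$$\int|f_1|^4=\sum_k\Big|\sum_\xi y_\xi y_{k-\xi}\Big|^2.$$
By the Cauchy–Schwarz inequality, the $k$th term is at most $\|w\|^2$, and is also at most $m(k)\sum_\xi|y_\xi|^2|y_{k-\xi}|^2$. Hence
$$\int|f_1|^4\le\|w\|^2\Big(\#\mathcal B+\max_{k\notin\mathcal B}m(k)\Big). \tag{4.11}$$
Since $\ell\ge2$, (4.9) gives
$$\#\mathcal B\le C\big(1+n\eta_1^2\theta^{-2}\big)\lesssim1+n\kappa^{-2}\delta^{-98}\lesssim\delta^{11}n/\kappa.$$

To bound $m(k)$, let $r\asymp\sigma^{-1}\sqrt{\log n}$ be the radius at which $s=g$. On $\mathcal A$ we have $\big||\xi|^2-r^2\big|\le C\eta_1\sigma^{-2}$. If $\xi$ and $k-\xi$ both lie in $\mathcal A$, then
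$$\big|2\xi\cdot k-|k|^2\big|\le C\eta_1\sigma^{-2}.$$
For $k\notin\mathcal B$, this confines $\xi$ to a slab of width $C\theta r$.

Cut $\mathcal A$ into pieces by a fixed grid of cubes of side $\theta r$. There are $O(\theta^{1-\ell})$ pieces, each of volume at most $v=C\eta_1\theta^{\ell-1}r^\ell$. By (1.2), the probability that some piece contains more than $2v$ lattice points is $\lesssim\theta^{2-2\ell}\kappa/n$. This tends to zero by (4.9).

A slab of width $C\theta$ meets the unit sphere in a set of area $O(\theta^{1/2})$. Thus every slab of width $C\theta r$ meets $O(\theta^{3/2-\ell})$ pieces. So w.h.p., for all $k\notin\mathcal B$ simultaneously,
$$m(k)\lesssim n\eta_1\theta^{1/2}\lesssim\delta^{11}n/\kappa.$$
By (4.1), $K\|w\|^2\le9\kappa/n$. Therefore (4.11) gives $K\int|f_1|^4\lesssim\delta^{11}$. With (4.10) we obtain $K\Lambda\le C\delta^9$, which implies (H2). ∎

**Note.** On the cubic torus $|\xi|^2$ is an integer, so (H3) fails once $\delta\eta\ll\sigma^2$. We take the torus at random to avoid such degeneracies.

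### 4.4 Proof of Theorem 2.2

(a) By Lemma 4.4 and Proposition 4.2, for every deterministic $g\in[1,2]$, w.h.p.
$$\operatorname{dist}(g,\operatorname{spec}G)\le10\,\delta^{1/4}\eta\le n^{-b/5}/\kappa. \tag{4.12}$$
Now apply Corollary 3.5.

(b) Fix $0<\epsilon<\min(1,(\alpha-2)/4)$. By Lemma 4.3, Lemma 4.1 applies with $\eta=n^{-1\pm\epsilon}$.

First take $g=1$ and $\eta=n^{-1-\epsilon}$. By Siegel's formula and (4.8), w.h.p. no $s_\xi$ is within $\eta$ of $1$. Then $|B_\xi|\ge1/2$ for all $\xi$, so $\|H^{-1}\|\le4$. By (4.2), Proposition 3.6 applies with $\gamma=\eta/4$. It gives
$$\frac{\|\hat\omega-\omega\|}{\bar d}\lesssim\frac{n^{2+\epsilon}}K,\qquad\vartheta\lesssim\frac nK+\frac{n^{3+\epsilon}}{K^{3/2}}. \tag{4.13}$$

Next take $\eta=n^{-1+\epsilon}$ and $g=1+2\eta$. By (1.1) and (4.8), w.h.p. some $\xi$ has $|s_\xi-g|\le\eta/50$. Then $\|He_\xi\|\le1/25$, so $\|H^{-1}\|\ge25$. By (4.2), $\omega_{XX}$ has an eigenvalue in $(\eta,3\eta)$. Lemma 3.1 and Proposition 3.3 give
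$$\|\hat\omega-\omega\|/\bar d\gtrsim n^{2-\epsilon}/K.$$
By the choice of $\epsilon$, the bound on $\vartheta$ in (4.13) is smaller than this by a power of $n$. The result follows from (3.5), since $\epsilon$ can be arbitrarily small. ∎

## 5 Extension to general densities

### 5.1 Proof of Theorem 2.3(a)

We verify (3.4) by cutting approximate eigenvectors out of small tori. Fix $g=g(\sigma)\in[1,2]$, and put
$$\sigma'=\kappa^{-3},\qquad n'=\kappa^{3\ell},\qquad r_1=\sigma/\sigma',\qquad J=\lceil\log n\rceil.$$

*Step 1: reduction to small tori.* Choose $J$ disjoint cubes of side $3r_1$ in $\mathcal M$, and replace the density on each by its average there. As the density is Lipschitz, this changes the joint law of the $K$ samples in total variation by at most
$$CKJr_1^{\ell+1}=CJ\kappa^{3\ell+4}\sigma.$$
This tends to zero by the hypothesis on $\alpha$.

Let $E_1,\dots,E_J$ be independent and Haar distributed in a small fixed neighbourhood of the identity in $\mathrm{SL}_\ell(\mathbb R)$. Place a translate of the cell $r_1E_j[0,1)^\ell$ in the $j$th cube. Each cell has volume $r_1^\ell$, so the numbers $K_j$ of samples in the cells are independent of the $E_j$. Also, w.h.p. $K_j\asymp\kappa n'$ for all $j$.

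Condition on these numbers. Rescale each cell by $1/r_1$ and identify its opposite faces. We obtain independent instances of Model T with bandwidth $\sigma'$ and exponent $\alpha'=1+1/(3\ell)$, except that the lattice now has a fixed law absolutely continuous with respect to the invariant one. This change of law preserves statements that hold w.h.p.

Estimate (4.12) holds along every admissible sequence, and hence uniformly over $K_j\asymp\kappa n'$. So there is $c'\in(0,1)$ such that, for each given cell, w.h.p. its toral Gram matrix $G'$ has a unit eigenvector $y$ with
$$\|(G'-g)y\|\le C\kappa^{-1-c'}.$$
Put $\gamma=\kappa^{-1-c'/2}$.

*Step 2: localisation.* Choose a smooth function $\chi$ on $\mathbb R/\mathbb Z$ that vanishes near $0$ and satisfies $\chi(t)^2+\chi(t+\frac12)^2=1$. Taking products in the coordinates of the cell gives $2^\ell$ functions $\chi_v$, all translates of one another, with $\sum_v\chi_v^2=1$. One of them, $\chi_0$, vanishes near the boundary of the cell.

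The samples on the small torus are w.h.p. even. Schur's test then gives
$$\|G'\chi_v-\chi_vG'\|\le C\kappa\sigma'=C\kappa^{-2}.$$
Consequently $\sum_v\|(G'-g)\chi_vy\|^2=o(\gamma^2)$, whilst $\sum_v\|\chi_vy\|^2=1$.

Let $\mathcal E_v$ be the event that some unit vector $y'$, supported on the samples in $\operatorname{supp}\chi_v$, satisfies $\|(G'-g)y'\|\le\gamma/2$. We have shown that w.h.p. some $\mathcal E_v$ occurs. By translation invariance these events are equally likely, so $\mathbb P(\mathcal E_0)\ge2^{-\ell-1}$ for large $n$. By independence, w.h.p. $\mathcal E_0$ occurs in at least one of the $J$ cells.

Extend the corresponding $y'$ by zero. Its support is at distance at least $cr_1=c\kappa^3\sigma$ from the boundary of its cell. Therefore
$$\|(G-g)y'\|\le\gamma/2+CKe^{-c\kappa^6}\le\gamma.$$
This proves (3.4), and Corollary 3.5 applies. ∎

### 5.2 Proof of Theorem 2.3(b)

Fix $0<\epsilon<(\alpha-2)/4$, and let $m=\lceil K_0n^{-1-\epsilon}\rceil$, so that $m\ge n^{1+\epsilon}$. Write $S_k=\sum_{i\le k}\phi(z_i)\otimes\phi(z_i)$, with eigenvalues $g_1(k)\ge g_2(k)\ge\cdots$. Each $g_j(k)$ is non-decreasing in $k$.

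W.h.p., for all $K_0\le k\le2K_0$, the empirical measures of $\{1,\dots,k\}$ and $\{k+1,\dots,k+m\}$ are even. Then (3.3) gives $S_{k+m}-S_k\succeq\frac m{Lk}(S_k-\frac14I)$, and hence
$$g_j(k+m)\ge g_j(k)+\frac m{Lk}\Big(g_j(k)-\frac14\Big).$$
Let $\gamma=m/(10LK_0)$. If $|g_j(k)-1|\le\gamma$, then this inequality gives $g_j(k+m)>1+\gamma$. So for each $j$ there are at most $m$ values of $k\in[K_0,2K_0]$ with $|g_j(k)-1|\le\gamma$.

Only indices with $g_j(2K_0)\ge1/2$ can occur here. By (3.2), their number is at most
$$3\operatorname{tr}\big(S_{2K_0}(I+S_{2K_0})^{-1}\big)=3\sum_{i\le2K_0}\big\langle\phi(z_i),(I+S_{2K_0})^{-1}\phi(z_i)\big\rangle\lesssim n.$$
The proportion of $k$ for which $S_k$ has an eigenvalue within $\gamma$ of $1$ is therefore $\lesssim nm/K_0$, which tends to zero.

Thus Proposition 3.6 applies w.h.p., with $\gamma\gtrsim n^{-1-\epsilon}$. This gives (4.13), and (3.5) completes the proof. ∎

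## 6 The restored extension and the SDIE scheme

*Proof of Theorem 2.4.* Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the functions that vanish at $z_j$ for all $j\in X$. Then
$$\omega_{ij}-\check\omega_{ij}=\langle\Pi\phi(z_i),\Pi\phi(z_j)\rangle.$$
Apply (3.2) to $f=\Pi\phi(x)$, with $\rho$ the empirical measure of $X$. Since $\int f^2d\rho=0$, we get $\|f\|^2=f(x)\le n^{-\infty}\|f\|$. So every entry of $\omega-\check\omega$ is $n^{-\infty}$.

The spectral norm and the absolute row sums of $\omega-\check\omega$ are then at most $Nn^{-\infty}=\bar d\,n^{-\infty}$. Since $d_i\asymp\bar d$, the remaining claims follow as in (3.5). ∎

**Note.** The exponent $1$ cannot be lowered. The matrix $\omega^+$ is positive semi-definite, with trace $N$, norm $O(\bar d)$, and squared Frobenius norm $\asymp N\bar d$. It therefore has at least $cn$ eigenvalues above $c\bar d$, so no matrix of rank $o(n)$ approximates it with vanishing relative error.

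*Proof of Corollary 2.5.* (a) The matrix $\hat\Delta+M$ is similar to the symmetric matrix $\hat\Delta_s+M$. By Definition 2.1, the latter has an eigenvalue below $\|\mu\|_\infty-n^c$.

(b) The matrices $e^{-t(\Delta+M)}$ are substochastic, and $\mathcal S_t$ preserves $[0,1]^V$ [7, Section 2.1]. Duhamel's formula and Grönwall's inequality give, for $u\in[0,1]^V$,
$$\|\check{\mathcal S}_\tau u-\mathcal S_\tau u\|_\infty\le\exp\big(\tau\|\check\Delta-\Delta\|_{\infty\to\infty}\big)-1=n^{-\infty},$$
where $\check{\mathcal S}_\tau$ is the solution map built from $\check\Delta$. One exact SDIE step is $(1-\lambda)^{-1}$-Lipschitz in $\|\cdot\|_\infty$. After $m$ steps the error is thus at most $m(1-\lambda)^{-m}n^{-\infty}$, which is $n^{-\infty}$ for $m\le A\log n$. ∎

## 7 Conclusion

For Gaussian similarity graphs on random flat tori of dimension at least two, the Nyström extension of the zero-diagonal weight matrix has its sampling threshold at $K=n^{2+o(1)}$, where $n=\sigma^{-\ell}$. With the diagonal restored, the threshold is $n^{1+o(1)}$. Between the two, the unrestored method either breaks down or turns diffusion into exponential amplification. The QR decomposition of [7] cannot prevent this, because it factorises the same matrix $\hat\omega$. Implementations that keep the self-weights are not subject to our lower bounds.

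Several questions remain open. For general densities we have not decided the range $1+1/(\ell(3\ell+4))\le\alpha\le2$, and on tori we have not treated $\alpha=2$. Our lower bounds concern the computed Laplacian and diffusion operator, and do not count misclassified vertices. They are also asymptotic as $\sigma\to0$, so we do not claim that they explain the deterioration at large $K$ seen in some experiments of [7].

## References

[1] D. Alfke, D. Potts, M. Stoll, T. Volkmer, NFFT meets Krylov methods: fast matrix-vector products for the graph Laplacian of fully connected networks, arXiv:1808.04580 (2018).

[2] J. S. Athreya, G. A. Margulis, Logarithm laws for unipotent flows, I, *J. Mod. Dyn.* 3 (2009).

[3] F. Bach, Sharp analysis of low-rank kernel matrix approximations, *COLT* (2013).

[4] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* 234 (2023).

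[5] A. L. Bertozzi, A. Flenner, Diffuse interface models on graphs for classification of high dimensional data, *Multiscale Model. Simul.* 10 (2012).

[6] A. Black, R. Drogin, F. Hernández, Self-consistent equations and quantum diffusion for the Anderson model, preprint (2025).

[7] J. Budd, Y. van Gennip, J. Latz, Classification and image processing with a semi-discrete scheme for fidelity forced Allen–Cahn on graphs, *GAMM-Mitt.* 44 (2021), arXiv:2010.14556.

[8] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[9] D. Cai, J. Nagy, Y. Xi, Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets, arXiv:2102.05215 (2021).

[10] Y. Chen, Y. Nakatsukasa, A. Narendran, T. Park, Nyström method for symmetric indefinite matrices, arXiv:2608.20531 (2026).

[11] C. Fowlkes, S. Belongie, F. Chung, J. Malik, Spectral grouping using the Nyström method, *IEEE Trans. Pattern Anal. Mach. Intell.* 26 (2004).

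[12] A. Gittens, The spectral norm error of the naive Nyström extension, arXiv:1110.5305 (2011).

[13] E. Merkurjev, T. Kostić, A. L. Bertozzi, An MBO scheme on graphs for classification and image processing, *SIAM J. Imaging Sci.* 6 (2013).

[14] T. Park, Y. Nakatsukasa, Randomized low-rank approximation for symmetric indefinite matrices, arXiv:2212.01127 (2022).

[15] B. Randol, A group-theoretic lattice-point problem, in *Problems in Analysis*, Princeton University Press (1970).

[16] A. Ray, N. Monath, A. McCallum, C. Musco, Sublinear time approximation of text similarity matrices, *AAAI* (2022).

[17] C. A. Rogers, Mean values over the space of lattices, *Acta Math.* 94 (1955). See also [18].

[18] W. M. Schmidt, A metrical theorem in geometry of numbers, *Trans. Amer. Math. Soc.* 95 (1960).

[19] C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.* 46 (1945).

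[20] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[21] S. Wang, A. Gittens, M. W. Mahoney, Scalable kernel k-means clustering with Nyström approximation: relative-error bounds, arXiv:1706.02803 (2017).

[22] H. Wendland, *Scattered Data Approximation*, Cambridge University Press (2005).

[23] A. Zygmund, On Fourier coefficients and transforms of functions of two variables, *Studia Math.* 50 (1974).
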